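# Contextual Bandits with Limited Independence: VC Dimension $d$ Needs Exactly $d+1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beygelzimer, Langford, Li, Reyzin and Schapire showed that a contextual bandit learner can compete with any policy class of VC dimension $d$, at regret $O(\sqrt{Td\ln T})$, when the data are independent and identically distributed. We determine how much independence is needed.

For every $d$ we give a class of VC dimension $d$, and data of which any $d$ rounds are independent, on which every algorithm has expected regret $T/2$. One more degree of independence makes every such class learnable, even against adversarial rewards. With $(d+1)$-wise independent contexts the regret is $O(d\sqrt{T\ln T})$, provided the learner can sample unlabeled contexts. Without such samples, $k$-wise independence gives regret $\tilde O(T^{\max\{1/2,\,d/k\}})$ for every $k>d$, but no fixed $k$ permits a logarithmic dependence on the failure probability.

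## 1 INTRODUCTION

A learner that chooses actions from contextual information needs some reason to believe that future contexts will resemble past ones. The usual reason is independence. This is a strong requirement. It fails, for instance, when users are selected from a population by hashing the round number, although a suitable hash function makes any $k$ of the selections independent.

Consider $T$ rounds, two actions, and a policy class $\Pi$ of VC dimension $d$. Beygelzimer et al. (2011, Theorem 5) reduce $\Pi$ to a finite set and run their algorithm Exp4.P on it. For i.i.d. data the resulting algorithm, VE, has regret at most
$$9\sqrt{2T\big(d\ln(eT/d)+\ln(2/\delta)\big)}\tag{1}$$
with probability $1-\delta$. They point out that no such guarantee holds for adversarial contexts. We ask how far their assumption can be weakened.

The following table gives our answer for $k$-wise independent contexts, with $d$ and $\delta$ fixed. The first row is a lower bound, and the other two are upper bounds.

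| Independence | Unlabeled samples available | No samples |
|---|---|---|
| $k\le d$ | $\Omega(T)$ | $\Omega(T)$ |
| $d<k<2d$ | $O(\sqrt{T\ln T})$ | $\tilde O(T^{d/k})$ |
| $k\ge 2d$ | $O(\sqrt{T\ln T})$ | $\tilde O(\sqrt T)$ |

In both columns, **all classes of VC dimension $d$ are learnable if and only if $k\ge d+1$.** Regret of order $\sqrt T$ is unavoidable even for i.i.d. data, so with samples the minimax exponent jumps from $1$ directly to $1/2$.

Two further lower bounds concern learners without samples. The confidence term $\ln(1/\delta)$ in (1) must become a power of $1/\delta$ for every fixed $k$ (Theorem 8). Also, for $k\le d-1$, regret can be linear even when the class is finite and one fixed policy is always right (Theorem 9).

We do not determine the exact exponent for $d<k<2d$ without samples. Nor do we know whether Theorem 9 extends to $k=d$; our example at $k=d$ uses an uncountable class. We make no claims about running time.

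**Related work:** The closest results are (1) and the work of Lazaric and Munos (2009) on i.i.d. contexts with adversarial labels. That model was developed by Rakhlin et al. (2011) and Wu et al. (2023), and Buzaglo and Hazan (2026) gave an oracle-efficient algorithm for it. Access to unlabeled samples is a common assumption in its bandit version (Rakhlin and Sridharan, 2016).

Smoothed analysis replaces independence by a bound on the conditional density of each context given the past (Haghtalab et al., 2021; Blanchard, 2025). It does not cover our setting, where that conditional law can be a point mass. Adams and Nobel (2010) prove uniform convergence for countable VC classes under ergodic sampling, without rates.

Limited independence has long been used to sample from finite geometric set systems (Mulmuley, 1996; Goodrich and Ramos, 1997), and our use of moment bounds follows that tradition. Here the context space is unrestricted and the question is the exact order of independence. We know of no earlier determination of this threshold.

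**Possible Approaches for a Counterexample**

Two familiar constructions each provide half of what is needed.

**Strategy 1:** Let the contexts perform a binary search for a hidden threshold, as in Littlestone (1988). Every label is then unpredictable. However, late contexts are almost equal, so the sequence is not even pairwise independent.

**Strategy 2:** Place the contexts on the graph of a random polynomial of degree less than $d$ over a finite field, and let the policies be all such graphs. The values at any $d$ distinct points are independent (Joffe, 1974), and the VC dimension is $d$. However, the Littlestone dimension is also $d$, so this class is learnable on arbitrary sequences (Ben-David et al., 2009).

Our example combines the two without increasing the dimension. It hides the binary search in the power of 2 that multiplies the value of a random polynomial.

## 2 PROBLEM SETTING AND NOTATION

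The actions are $0$ and $1$. We identify a policy $\pi$ with the set of contexts on which it chooses $1$, so two policies disagree on $\pi\triangle\pi'$. Throughout, $d\ge1$, $T\ge2$ and $\delta\in(0,1)$.

The contexts $x_1,\dots,x_T$ are generated before play, independently of the learner's randomness. They are *$k$-wise independent with marginal $\mu$* if each has law $\mu$ and any $k$ or fewer are independent. A learner *with samples* may privately draw i.i.d. contexts from $\mu$. A learner *without samples* is told nothing about $\mu$.

On round $t$ the world fixes rewards $r(t)\in[0,1]^2$, which may depend on all contexts and on earlier actions. The learner $A$ sees $x_t$, picks an action $j_t$, and observes $r_{j_t}(t)$. Its regret is $G_{\max}-G_A$, where
$$G_A=\sum_{t=1}^T r_{j_t}(t),\qquad G_{\max}=\sup_{\pi\in\Pi}\sum_{t=1}^T r_{\pi(x_t)}(t).$$
Our upper bounds allow all such rewards. In our lower bounds the pairs $(x_t,r(t))$ are themselves $k$-wise independent, and the learner may see both rewards after acting.

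We make the usual measurability assumptions on classes and on choices of representatives. Two facts are used repeatedly.

* **Sauer's lemma.** A class of VC dimension at most $d$ has at most $(n+1)^d$ patterns on any $n$ contexts.
* **Exp4.P** (Beygelzimer et al., 2011, Theorem 2). Against $N$ policies and adversarial rewards, with probability at least $1-\delta$ its regret is at most
$$6\sqrt{2T\ln\big((N+1)/\delta\big)}.\tag{2}$$
The additional expert is the uniform one required by that theorem. If the theorem's conditions on the parameters fail, (2) exceeds $T$ and holds for arbitrary play.

## 3 A GENERAL RESULT FOR VC CLASSES

Both upper bounds rest on one estimate. Given $z=(z_1,\dots,z_n)$, choose one policy for each pattern of $\Pi$ on $z$, by any rule that depends only on $z$. Let $\pi_z$ be the chosen policy with the same pattern as $\pi$. Define
$$B_z=\bigcup_{\pi\in\Pi}(\pi\triangle\pi_z)^k .$$
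A $k$-tuple of contexts belongs to $B_z$ when some policy disagrees with its representative on all $k$ entries. The supremum over $\Pi$ is thus contained in an event about only $k$ contexts.

**Theorem 1.** *Let $\Pi$ have VC dimension at most $d$, and let $k>d$ and $n\ge2$. For $z\sim\mu^n$,*
$$\mathbf E\,\mu^k(B_z)\le(32k\ln n)^k\,n^{d-k}.\tag{3}$$
*Moreover, if $x_1,\dots,x_T$ are $k$-wise independent with marginal $\mu$, then for every fixed $z$ and every $m\ge k$,*
$$\Pr\big[\exists\pi:\ |\{t:x_t\in\pi\triangle\pi_z\}|\ge m\big]\le(eT/m)^k\mu^k(B_z).\tag{4}$$

*Proof.* If $n<k$, the right side of (3) exceeds 1. Otherwise we use the double sample of Vapnik and Chervonenkis (1971), as does the analysis of VE. Draw an independent $z'\sim\mu^n$. Let $\phi$ be the fraction of $k$-element sets of positions in $z'$ whose contexts form a tuple in $B_z$. Then $\mathbf E[\phi\mid z]=\mu^k(B_z)$.

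The pattern of $\pi$ on $(z,z')$ determines the set
$$D_\pi=\{i:z'_i\in\pi\triangle\pi_z\}.$$
There are therefore at most $\Phi=(2n+1)^d$ such sets. If all have size at most $s$, then $\phi\le\Phi(s/n)^k$.

If some $D_\pi$ is larger, two patterns on $(z,z')$ differ in more than $s$ positions, all of which lie in $z'$. Regard the two samples as a random split of $2n$ given contexts. For each pair of patterns this event has probability at most $2^{-s}$. Hence
$$\mathbf E\phi\le\Phi(s/n)^k+\Phi^22^{-s}.$$
Take $s=7k\log_2n$. Using $\Phi\le(3n)^d$ in the first term and $\Phi\le n^{3d}$ in the second gives
$$\mathbf E\phi\le(31k\ln n)^kn^{d-k}+n^{6d-7k}.$$
This implies (3), since $k\ln n\ge1$.

On the event in (4), at least $\binom{\lceil m\rceil}{k}\ge(m/k)^k$ sets of $k$ rounds give tuples in $B_z$. The expected number of such sets is $\binom Tk\mu^k(B_z)\le(eT/k)^k\mu^k(B_z)$. Markov's inequality completes the proof. ∎

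The bound (3) tends to zero with $n$ as soon as $k=d+1$. We now show that at $k=d$ no method can succeed.

## 4 A LOWER BOUND FOR $d$-WISE INDEPENDENCE

Let $R$ be the ring of rational numbers with odd denominator. For $w\in\mathbb R^d$ define
$$\pi_w=[0,1)\cap\big(\mathbb Q+Rw_1+\dots+Rw_d\big),\qquad \Pi_d=\{\pi_w:w\in\mathbb R^d\}.$$
The relation $x\in\pi_w$ is Borel in $(x,w)$.

**Theorem 2.** *The class $\Pi_d$ has VC dimension $d$. For every $T$ there is a $d$-wise independent sequence of pairs $(x_t,r(t))$, with contexts uniform on $[0,1)$, such that $G_{\max}=T$ almost surely and*
$$G_A\sim\mathrm{Binomial}(T,1/2)$$
*for every algorithm $A$. This holds even if $A$ knows the law of the whole sequence.*

We separate the proof into a lemma about the class and a lemma about the data. The first uses the strong form of Radon's lemma that holds over valuation rings (see Chernikov and Mennen, 2023). We include its short proof.

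**Lemma 3.** *The VC dimension of $\Pi_d$ is $d$.*

*Proof.* If $1,y_1,\dots,y_d$ are linearly independent over $\mathbb Q$, the choices $w_i\in\{0,y_i\}$ shatter the contexts $y_1,\dots,y_d$.

Now suppose $y_0,\dots,y_d$ are shattered. They all belong to some $\pi_w$, so $y_i\in\mathbb Q+c_i\cdot w$ with $c_i\in R^d$. These $d+1$ vectors satisfy a nontrivial rational relation $\sum_ia_ic_i=0$.

Write each nonzero $a_i$ as $2^{v_i}$ times a ratio of odd integers, and divide the relation by an $a_i$ with the smallest $v_i$. After renumbering, $a_0=1$ and every $a_i$ lies in $R$. Thus
$$y_0\in\mathbb Q+Ry_1+\dots+Ry_d .$$
Every policy containing $y_1,\dots,y_d$ therefore contains $y_0$, a contradiction. ∎

To construct the data, draw independent fair bits $b_1,\dots,b_T$ and set
$$h_1=2^T,\qquad h_{t+1}=h_t+(1-2b_t)2^{T-t}.\tag{5}$$
These are positive integers. Each step is larger than all later steps together, so
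$$h_t\ge h_{T+1}\iff b_t=1.\tag{6}$$
Independently draw $w$ uniformly from $[0,1)^d$, and put
$$x_t=2^{h_t}\big(w_1+w_2t+\dots+w_dt^{d-1}\big)\bmod 1,\qquad r_j(t)=\mathbf 1\{j=b_t\}.$$

**Lemma 4.** *The pairs $(x_t,r(t))$ are $d$-wise independent and the contexts are uniform. Almost surely, the policy with parameter $2^{h_{T+1}}w$ chooses $b_t$ on every round $t$.*

*Proof.* Condition on all the bits. The contexts at $\ell\le d$ distinct times form a vector $Mw\bmod1$, where $M$ is an integer Vandermonde matrix with rescaled rows. Its rank is $\ell$. For every nonzero $u\in\mathbb Z^\ell$, the integer vector $M^{\mathsf T}u$ is therefore nonzero. Hence all nontrivial Fourier coefficients of the law of $Mw\bmod 1$ vanish.

These contexts are thus independent and uniform whatever the bits are. Since the bits are independent, the first claim follows.

Almost surely $1,w_1,\dots,w_d$ are linearly independent over $\mathbb Q$. In that case $x_t$ belongs to the stated policy exactly when
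$$2^{h_t-h_{T+1}}(1,t,\dots,t^{d-1})\in R^d.$$
This is equivalent to $h_t\ge h_{T+1}$, and (6) applies. ∎

*Proof of Theorem 2.* The lemmas give everything except the law of $G_A$. The contexts $x_1,\dots,x_t$ and the earlier rewards are functions of $w$ and $b_1,\dots,b_{t-1}$. So $b_t$ is a fair bit independent of everything available when $j_t$ is chosen. The learner's rewards are consequently independent fair bits. ∎

## 5 COMPETING UNDER $(d+1)$-WISE INDEPENDENCE

A learner with samples can follow the plan of VE, using a much larger sample to choose its representatives.

> **Algorithm 1** (parameters $d<k\le2d$, $T$, $\delta$)
>
> 1. Draw $z\sim\mu^n$, where $n=\big\lceil\big(2(174kT)^k/\delta\big)^{2/(k-d)}\big\rceil$.
> 2. Keep one policy for each pattern on $z$.
> 3. Run Exp4.P on these policies with failure probability $\delta/2$.

**Theorem 5.** *Let $\Pi$ have VC dimension at most $d$, let $d<k\le2d$, and let $T\ge k$. If the contexts are $k$-wise independent, then with probability at least $1-\delta$ the regret of Algorithm 1 is at most*
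$$c\sqrt{\frac d{k-d}\,T\big(d\ln T+\ln(1/\delta)\big)},$$
*where $c$ is an absolute constant.*

For $k>2d$, use the theorem with $2d$ in place of $k$. The factor $d/(k-d)$ then equals 1.

*Proof.* Apply Theorem 1 with $m=k$. The probability that some policy disagrees with its representative on $k$ or more rounds is at most $(87T\ln n)^kn^{d-k}$.

With $\theta=(k-d)/(2k)$ we have $\ln n\le n^\theta/\theta\le2kn^\theta$. The probability is therefore at most
$$(174kT)^kn^{-(k-d)/2}\le\delta/2.$$
By (2) and Sauer's lemma, with probability at least $1-\delta$ the regret is at most
$$k+6\sqrt{2T\ln\big(2((n+1)^d+1)/\delta\big)}.$$
Finally, $\ln(n+1)=O\big((d\ln T+\ln(1/\delta))/(k-d)\big)$ and $k\le\sqrt{2dT}$. ∎

## 6 COMPETING WITHOUT UNLABELED SAMPLES

Without samples, the representatives must be chosen from the dependent contexts themselves. We refresh them at doubling times.

> **Algorithm 2** (parameters $T$, $\delta$)
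>
> Play arbitrarily on rounds 1 and 2. For each $n=2,4,8,\dots$ below $T$:
>
> 1. Keep one policy for each pattern on $x_1,\dots,x_n$.
> 2. Run Exp4.P on these policies during rounds $n+1,\dots,\min\{2n,T\}$, with failure probability $\delta/(2\log_2T)$.

For $k>d$ define
$$\kappa=\min\{k,\ d+\lfloor k/2\rfloor\}.$$
Thus $\kappa=k$ when $k\le2d$, and $\kappa\ge2d$ otherwise. In this section and Appendix A, $C$ denotes a constant that depends only on $k$ and may change between occurrences.

**Theorem 6.** *Let $\Pi$ have VC dimension at most $d$, and let the contexts be $k$-wise independent with $k>d$. With probability at least $1-\delta$, the regret of Algorithm 2 is at most*
$$c\sqrt{T\big(d\ln T+\ln(1/\delta)\big)}+C\,(T^d/\delta)^{1/\kappa}\ln^3T,$$
*where $c$ is an absolute constant.*

The main step is the following lemma, proved in Appendix A. It concerns pairs of policies, yet its exponent involves $d$ rather than $2d$.

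**Lemma 7.** *Let $n\ge2$. Take one sequence of $n$ contexts and another of at most $n$, each $k$-wise independent with marginal $\mu$. With probability at least $1-\delta$, any two policies that agree on the first sequence disagree on at most $C(n^d/\delta)^{1/\kappa}\ln^2n$ terms of the second.*

*Proof of Theorem 6.* There are at most $\log_2T$ epochs. In each, apply Lemma 7 to the preceding contexts and those of the epoch, with failure probability $\delta'=\delta/(2\log_2T)$. Apply (2) with the same $\delta'$. With probability at least $1-\delta$, the regret to every policy in every epoch $n$ is at most
$$C(n^d/\delta')^{1/\kappa}\ln^2n+6\sqrt{2n\ln\big(((n+1)^d+1)/\delta'\big)}.$$
Sum over the doubling values of $n$, and add 2 for the initial rounds. ∎

A polynomial dependence on $1/\delta$ cannot be avoided, even in dimension one.

**Theorem 8.** *Let $\Pi$ consist of the half-lines $[\theta,\infty)$. Let $k\ge2$, and let $q\le T$ be prime. For every learner without samples there are $k$-wise independent data on which its regret is at least $q/2$ with probability at least $q^{-k}/2$.*

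*Proof.* Construct $h_1,\dots,h_{q+1}$ from fair bits $b_1,\dots,b_q$ by (5), with $q$ in place of $T$. Give reward 1 to the action chosen by $[h_{q+1},\infty)$, and reward 0 to the other action.

Identify $\{1,\dots,q\}$ with $\mathbb F_q$, and draw a uniformly random polynomial $f$ of degree less than $k$. Set $x_t=h_{f(t)}$ for $t\le q$. Draw later contexts independently and uniformly from $h_1,\dots,h_q$. For each fixed $b$, the data are $k$-wise independent and $G_{\max}=T$.

With probability $q^{-k}$, $f$ is the identity polynomial. Conditioned on this event, and averaging over $b$, the learner's first $q$ rewards are independent fair bits by (6). At least half of them are zero with probability at least $1/2$. Some fixed $b$ therefore has the stated property. ∎

In particular, take a prime $q\in[T/2,T]$ and $\delta=T^{-k}/4$. Any regret bound that holds with probability $1-\delta$ without samples is then at least $T/4$. For fixed $k$, Theorem 5 gives $O(\sqrt{T\ln T})$ at the same confidence with samples.

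## 7 A NOISE-FREE COUNTEREXAMPLE

The best policy in Theorem 2 depends on the realized sequence. One might hope that competing with a policy fixed in advance requires little independence.

If $\mu$ is known, it requires none. A fixed policy differs from its nearest neighbor in a $1/T$-cover on at most one round in expectation. If $\mu$ is unknown, the threshold moves by at most one.

**Theorem 9.** *Let $T>k\ge1$ and $\eta>0$. There is a finite class of VC dimension at most $k+1$ with the following property. For every learner without samples, there are a policy $\pi^*$ in the class and $k$-wise independent contexts such that, with rewards $r_j(t)=\mathbf 1\{j=\pi^*(x_t)\}$,*
$$\mathbf E[G_A]\le(1/2+\eta)T.$$

The construction starts from a family of sequences with small overlaps, which is built in Appendix B. Write $[n]=\{1,\dots,n\}$. We say that a set *lies in* a sequence if each of its elements occurs there.

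**Lemma 10.** *For large $n$ there is a set $\mathcal S\subseteq[n]^T$ such that:*

1. *No sequence in $\mathcal S$ repeats an element.*
2. *Distinct sequences in $\mathcal S$ have at most $k$ elements in common.*
3. *If $|Z|=k+2$ and each $(k+1)$-element subset of $Z$ lies in a sequence of $\mathcal S$, then so does $Z$.*
4. *Some $k$-wise independent distribution on $[n]^T$ with uniform marginal gives $\mathcal S$ probability at least $1-\eta$.*

*Proof of Theorem 9.* We distribute each label among the contexts using the secret-sharing scheme of Ito et al. (1987). Let $\omega$ contain one bit $\omega_{s,t}$ for each $s\in\mathcal S$ and $t\le T$. Write $P_{s,t}=\{s_1,\dots,s_t\}$. For $a\in[n]$ define a context and a label:
$$c_\omega(a)=\big(a,\ (\omega_{s,t})_{(s,t):\,a\notin P_{s,t}}\big),\qquad y_\omega(a)=\bigoplus_{(s,t):\,s_t=a}\omega_{s,t}.$$
The class consists of the policies $\pi_\omega=\{c_\omega(a):y_\omega(a)=1\}$.

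*The dimension.* Suppose $k+2$ contexts are shattered. They all belong to some $\pi_\omega$, so they are $c_\omega(a)$ for $a$ in a set $Z$ of size $k+2$.

For each $a\in Z$, some $\pi_{\omega'}$ contains all of these contexts except $c_\omega(a)$. Then $c_{\omega'}(b)=c_\omega(b)$ for every $b\in Z\setminus\{a\}$. Consequently $\omega$ and $\omega'$ can differ only at indices $(s,t)$ with
$$Z\setminus\{a\}\subseteq P_{s,t}.\tag{7}$$
They do differ, so $Z\setminus\{a\}$ lies in a sequence of $\mathcal S$. This holds for every $a$, so by property 3, $Z$ lies in a sequence $s^*\in\mathcal S$.

Now take $a$ to be the element of $Z$ that occurs first in $s^*$. By property 2, every index satisfying (7) has $s=s^*$. Its prefix contains $a$ and ends after $a$, so its bit appears in neither $c_\omega(a)$ nor $y_\omega(a)$. Hence $c_\omega(a)\in\pi_{\omega'}$, a contradiction.

*The regret.* Draw $\omega$ uniformly, and independently draw $s$ from the distribution in property 4. Set $x_t=c_\omega(s_t)$ and $\pi^*=\pi_\omega$. For each fixed $\omega$, the contexts are $k$-wise independent.

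Condition on any $s\in\mathcal S$. The bit $\omega_{s,t}$ appears in none of $x_1,\dots,x_t$ and in no earlier label. It is one of the summands of the current label, so the learner is right on round $t$ with probability $1/2$. Thus $\mathbf E[G_A]\le(1/2+\eta)T$ on average over $\omega$, and hence for some fixed $\omega$. ∎

## A PROOF OF LEMMA 7

Let $x_1,\dots,x_n$ be $k$-wise independent with marginal $\mu$. For a set $S$ of contexts, write
$$N(S)=|\{t:x_t\in S\}|,\qquad \|S\|=n\mu(S).$$

The first $k$ moments of $N(S)$ are those of a binomial variable $Y$ with mean $a=\|S\|$. For $\lambda\ge\max\{a,1\}$ and $2\le p\le k$, Rosenthal's inequality gives $\mathbf E|Y-a|^p\le C\lambda^{p/2}$. It follows that
$$\Pr[N(S)\ge\lambda+u]\le C\lambda^{\lceil k/2\rceil}u^{-k}\qquad(u>0),\tag{8}$$
$$\Pr[N(S)\le a/2]\le Ca^{-\lfloor k/2\rfloor}\qquad(a\ge1).\tag{9}$$
For (8), apply Markov's inequality to $(N-a)^k$ if $k$ is even, and to $N(N-a)^{k-1}$ if $k$ is odd. For (9), apply it to $(N-a)^{2\lfloor k/2\rfloor}$.

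We also use two published results on classes of VC dimension at most $d$.

* Under any distribution, and for $0<\epsilon\le1$, the class contains an $\epsilon$-cover of size at most $e(d+1)(2e/\epsilon)^d$ (Haussler, 1995).
* There is a prediction rule that, given $\ell$ i.i.d. contexts labeled by any member of the class, errs on a fresh context with probability at most $d/(\ell+1)$ (Haussler et al., 1994).

The first auxiliary lemma is a chaining argument whose finest level is supplied by Theorem 1.

**Lemma 11.** *Let $\mathcal F$ be a class of subsets of $U$ with VC dimension at most $d$. Suppose $\|U\|\le\Lambda$, $\Lambda\ge2$ and $1\le m\le\Lambda$. There is a nonrandom map $F\mapsto\bar F\in\mathcal F$, with at most $C(\Lambda/m)^d$ values, such that $\|F\triangle\bar F\|\le2m$ for all $F$ and*
$$\Pr[\exists F:\ N(F\triangle\bar F)>3m]\le C\Lambda^dm^{-\kappa}\ln^{k+1}\Lambda.\tag{10}$$

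*Proof.* The case $\mu(U)=0$ is trivial. Otherwise apply Haussler's bound to $\mu(\cdot\mid U)$. For each $\lambda\le\Lambda$ it gives a cover of $\|\cdot\|$-radius $\lambda$ and size at most $C(\Lambda/\lambda)^d$. If the right side of (10) is at least 1,.the cover of radius $m$ suffices. Assume that it is below 1.

Apply Theorem 1 to $\mu(\cdot\mid U)$ with $\lceil\Lambda\rceil$ samples, and fix a sample $z$ for which the measure of $B_z$ is at most the bound (3). Since $B_z\subseteq U^k$,
$$n^k\mu^k(B_z)\le C_0\Lambda^d\ln^k\Lambda,\tag{11}$$
where $C_0$ depends only on $k$. If the constant in (10) is large enough, our assumption implies that $m\ge k$ and that (11) is at most $m^k$.

Let $F_0$ be the representative of $F$ on $z$. Because $(F\triangle F_0)^k\subseteq B_z$, we have $\|F\triangle F_0\|\le m$. By (4), we also have $N(F\triangle F_0)\le m$ for all $F$, except with probability $C\Lambda^dm^{-k}\ln^k\Lambda$.

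Let $J=\lfloor\log_2m\rfloor$ and $\lambda_j=2^{j-1}$, so that $\sum_{j=1}^J\lambda_j\le m$ and $\lambda_J\ge m/4$. Fix a cover of radius $\lambda_j$ for each $j$, and let $F_j$ be its element nearest to $F_{j-1}$. Set $\bar F=F_J$. This map has the required number of values and satisfies $\|F\triangle\bar F\|\le2m$.

The set $F_{j-1}\triangle F_j$ is determined by $F_{j-1}$. It therefore takes at most $C(\Lambda/\lambda_j)^d$ values; for $j=1$ this is Sauer's lemma. By (8), the probability that any of these sets contains more than $\lambda_j+m/J$ contexts is at most
$$C\Lambda^d\lambda_j^{\lceil k/2\rceil-d}(J/m)^k\le C\Lambda^dm^{-\kappa}J^k,$$
where we used $1\le\lambda_j\le m$. Take a union bound over $j$. Outside all the failure events,
$$N(F\triangle\bar F)\le m+\sum_{j=1}^J(\lambda_j+m/J)\le3m.\qquad∎$$

The second lemma lets us take union bounds over single policies instead of pairs.

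**Lemma 12.** *Let $\mathcal G$ be a finite class of VC dimension at most $d$, and let $\epsilon>0$. There are sets $U_g$, for $g\in\mathcal G$, with $\mu(U_g)\le8d\epsilon$ and*
$$\mu(g\triangle g')\le\epsilon\ \Longrightarrow\ g\triangle g'\subseteq U_g\cup U_{g'}.$$

*Proof.* Train the prediction rule above on $\ell=\lfloor1/(2\epsilon)\rfloor$ i.i.d. contexts labeled by $g$. Let $e_g(x)$ be its probability of error at $x$, and put $U_g=\{x:e_g(x)\ge1/4\}$. Since $\int e_g\,d\mu\le2d\epsilon$, this set has the stated measure.

If $\mu(g\triangle g')\le\epsilon$, the two policies label the training contexts identically with probability at least $1/2$. On that event, the prediction at any $x\in g\triangle g'$ is wrong for one of them. Hence $e_g(x)+e_{g'}(x)\ge1/2$. ∎

*Proof of Lemma 7.* Extend the second sequence to length $n$ with independent contexts. We first analyze a single sequence at a single scale $m\in[1,n]$.

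Apply Lemma 11 to $\Pi$ with $\Lambda=n$. This gives a map $\pi\mapsto\bar\pi$ whose range $\mathcal G$ has size at most $C(n/m)^d$. Apply Lemma 12 to $\mathcal G$ with $\epsilon=104m/n$, so that $\|U_g\|\le L:=832dm$.

For each $g\in\mathcal G$, the class
$$\mathcal F_g=\{(g\triangle g')\cap U_g:g'\in\mathcal G\}$$
has VC dimension at most $d$. Apply Lemma 11 to it with $\Lambda=L$. The resulting map $F\mapsto\bar F$ has at most $C$ values.

Consider the following four events.

1. $N(\pi\triangle\bar\pi)\le3m$ for every $\pi\in\Pi$.
2. $N(F\triangle\bar F)\le3m$ for every $g$ and every $F\in\mathcal F_g$.
3. $N(\bar F)>\|\bar F\|/2$ for every such $\bar F$ with $\|\bar F\|\ge m$.
4. $N(U_g)\le2L$ for every $g$.

Use (10) for the first two, (9) for the third, and (8) for the fourth. Since $\kappa\le d+\lfloor k/2\rfloor$, all four hold except with probability
$$Cn^dm^{-\kappa}\ln^{k+1}n.\tag{12}$$
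Together they have two consequences.

**(a) If $\|\pi\triangle\pi'\|\le100m$, then $N(\pi\triangle\pi')\le Cm$.** Indeed, $\|\bar\pi\triangle\bar\pi'\|\le104m$, so $\bar\pi\triangle\bar\pi'\subseteq U_{\bar\pi}\cup U_{\bar\pi'}$. Events 1 and 4 give $N(\pi\triangle\pi')\le6m+4L$.

**(b) If $50m\le\|\pi\triangle\pi'\|\le100m$, then $N(\pi\triangle\pi')>0$.** Suppose the count is zero. Then $N(\bar\pi\triangle\bar\pi')\le6m$, while $\|\bar\pi\triangle\bar\pi'\|\ge46m$. By the containment in (a), after possibly exchanging the two policies, the set
$$F=(\bar\pi\triangle\bar\pi')\cap U_{\bar\pi}\in\mathcal F_{\bar\pi}$$
has $\|F\|\ge23m$. Thus $\|\bar F\|\ge21m$, and event 2 gives $N(\bar F)\le9m$. This contradicts event 3.

Now set $m_0=C(n^d/\delta)^{1/\kappa}\ln^2n$ with $C$ sufficiently large. If $m_0>n$, the lemma is trivial. Otherwise apply (b) to the first sequence at every scale $m=2^im_0\le n$, $i\ge0$, and apply (a) to the second sequence at scale $m_0$. The bounds (12) form a geometric series. Because $2\kappa\ge k+1$, the total failure probability is at most $\delta$.

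By (b), policies that agree on the first sequence satisfy $\|\pi\triangle\pi'\|<50m_0$. By (a), they disagree on at most $Cm_0$ terms of the second. ∎

## B PROOF OF LEMMA 10

Fix $k$, $T$ and $\eta$, and let $n\to\infty$. Draw $M=\lceil n^{k+1/4}\rceil$ independent uniform sequences from $[n]^T$. A given set of $k+1$ elements lies in a given draw with probability at most $(T/n)^{k+1}$. Put
$$p=M(T/n)^{k+1}=O(n^{-3/4}).$$

Call a draw *spoiled* in any of the following cases.

* It repeats an element. This has probability $O(1/n)$.
* It shares $k+1$ elements with another draw. This has probability at most $2^Tp$.
* It is one of $k+2$ distinct draws that respectively contain the $(k+1)$-element subsets of a set $Z$ of size $k+2$. Given the draw, there are at most $2^Tn$ ways to choose its subset and the remaining element of $Z$. So this has probability at most $2^Tnp^{k+1}=O(n^{-1/2})$.

Let $\mathcal S$ consist of the unspoiled draws. Properties 1 and 2 are immediate. For property 3, note that if $Z$ lies in no sequence of $\mathcal S$, then the sequences containing its $(k+1)$-element subsets must be distinct, and so would be spoiled.

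Let $f$ be the density, relative to the uniform distribution, of the empirical distribution of all $M$ draws. For $I\subseteq[T]$, let $f_I$ be its average over the coordinates outside $I$. Each assignment to at most $k$ coordinates is expected to occur at least $n^{1/4}$ times. Chernoff's bound and a union bound show that, with probability tending to 1,
$$|f_I-1|\le4^{-T}\eta/2\quad\text{everywhere, for all }|I|\le k.$$
By Markov's inequality, with probability tending to 1 the spoiled fraction is also at most $\eta/2$. Fix draws with both properties.

It remains to make the independence exact, in the spirit of Alon et al. (2003). Define
$$f^J=\sum_{I\subseteq J}(-1)^{|J\setminus I|}f_I,\qquad g=\sum_{1\le|J|\le k}f^J.$$
For nonempty $J$ the signs sum to zero, so $|g|\le\eta/2$. Also $f_I=\sum_{J\subseteq I}f^J$, and $f^J$ averages to zero over any coordinate in $J$. Therefore $(f-g)_I=1$ whenever $|I|\le k$.

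It follows that
$$\frac{f-g+\eta/2}{1+\eta/2}$$
is the density of a $k$-wise independent distribution with uniform marginal. It is at least $f/(1+\eta/2)$ everywhere, so it gives $\mathcal S$ probability at least $(1-\eta/2)/(1+\eta/2)\ge1-\eta$. ∎
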